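# An Auction Proof of the Cost Scaling Bound for 0-1 Submodular Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fujishige and Zhang proved that a minimum-cost 0-1 submodular flow can be found in $O(\sqrt m\,n^2\log(n\Gamma))$ time in a simple directed graph with $n$ vertices, $m$ arcs and integer costs of absolute value at most $\Gamma$. Here the submodular function is integer-valued, oracles for the dependence function and the exchange capacity take unit time, and a starting base is supplied by the greedy algorithm. We give a short proof of this theorem under the same assumptions. The push/relabel method is replaced by an auction in which each arc bids for one of its two ends, and the price of a vertex is the lowest bid in the smallest tight set containing it. The analysis of the auction rests on one fact: prices never fall. The auction leaves an excess of at most $3\sqrt m$, which is removed along shortest paths.

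## 1. Introduction

The submodular flow problem is due to J. Edmonds and R. Giles [3]. Algorithms for its 0-1 case were given by A. Frank [5], H. N. Gabow [9], S. Fujishige and X. Zhang [8], and M. Shigeno and S. Iwata [16]. The main result of [8], Theorem 6.13 there, is the bound $O(\sqrt m\,n^2\log(n\Gamma))$ for simple graphs with integer data and unit-time oracles. We reprove it as Theorem 6.2 below.

The proof in [8] relaxes optimality both on the arcs and on the base. It maintains an invariant for vertex labels, and it counts saturating and nonsaturating pushes by separate arguments. The remaining excess is bounded through Gale's supply-demand theorem, a contraction and a long computation. Potentials and costs must then be repaired before shortest paths can be used.

In the auction below, the base is exactly optimal at all times, by the definition of the prices. There is one operation, the bid, and bids are counted by observing that they increase. The excess is bounded by adding four inequalities. The shortest path stage needs only a discount of $\varepsilon$ on the current choice of each arc. Apart from the greedy algorithm and Dijkstra's algorithm, we quote only the integrality theorem of [3].

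Several ingredients come from earlier work.

- The division of a scaling phase into a cheap first stage and $O(\sqrt m)$ augmentations is that of [8]. It goes back to H. N. Gabow and R. E. Tarjan [10] and to J. B. Orlin and R. K. Ahuja [15].
- Shigeno and Iwata [16] also combine an auction-like stage with shortest paths, keeping exact optimality for approximately split costs. The texts of [9] and [16] were not available for this paper, so the detailed comparison above is with [8].
- Bidding with increment $\varepsilon$ comes from [1, 13], and the view of 0-1 flows as orientations from [5].
- Pricing an element by the cheapest member of its fundamental circuit was used for approximate matroid intersection by C.-C. Huang and Y. Kobayashi [11], who build on [4], and by T. Terao [17]. Our Lemma 4.1 is the counterpart for base polyhedra of [17, Lemma 10].
- Lemmas 2.1 and 2.2 are forms of standard facts (see [7]), and Lemma 6.1 is the classical augmentation of [6, 12]. We include their proofs.

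Two devices adapt the auction to the present bound. Dummy bids start it from the prices of the previous phase and limit how far the prices can rise. Disjoint grids for the bids make the prices cheap to evaluate; they take over the role of the fixed scanning order in [8, 14].

## 2. Definitions and Preliminaries

Let $V=\{1,\dots,n\}$. Write $z(X)=\sum_{v\in X}z(v)$ and $p\cdot z=\sum_{v\in V}p(v)z(v)$, and let $\chi_v$ be the $v$th unit vector.

Let $\mathcal D\subseteq 2^V$ contain $\emptyset$ and $V$ and be closed under union and intersection. Let $f:\mathcal D\to\mathbf Z$ be submodular with $f(\emptyset)=0$. A *base* is a vector $z\in\mathbf R^V$ with $z(V)=f(V)$ and $z(X)\le f(X)$ for all $X\in\mathcal D$. The set of bases is $\mathrm B(f)$.

A set $X\in\mathcal D$ is *tight* for a base $z$ if $z(X)=f(X)$. By submodularity, unions and intersections of tight sets are tight. So there is a smallest tight set containing a given $w\in V$, denoted by $\mathrm{dep}(z,w)$, and

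$$v\in\mathrm{dep}(z,w)\ \Longrightarrow\ \mathrm{dep}(z,v)\subseteq\mathrm{dep}(z,w).\tag{2.1}$$

For $v\in\mathrm{dep}(z,w)$ the *exchange capacity* is

$$\tilde c(z,w,v)=\min\{f(X)-z(X)\mid w\in X\in\mathcal D,\ v\notin X\},$$

where $\min\emptyset=+\infty$. The vector $z+\alpha(\chi_w-\chi_v)$ is a base for $0\le\alpha\le\tilde c(z,w,v)$. None of the sets in the minimum is tight, so $\alpha=1$ is allowed whenever $z$ is an integer base.

For $p\in\mathbf R^V$, a base $z$ is *$p$-maximum* if $p\cdot z\ge p\cdot y$ for all bases $y$.

**Lemma 2.1:** *An integer base $z$ is $p$-maximum if and only if $p(v)\ge p(w)$ whenever $v\in\mathrm{dep}(z,w)$.*

Proof: For necessity, compare $z$ with the base $z+\chi_w-\chi_v$. Conversely, the condition makes each nonempty set $U_t=\{v\mid p(v)\ge t\}$ a union of sets $\mathrm{dep}(z,w)$, and hence tight. For any base $y$ we have $y(V)=z(V)$, so

$$p\cdot(z-y)=\int_{\min p}^{\max p}\bigl(z(U_t)-y(U_t)\bigr)\,dt\ge0.$$

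□

**Lemma 2.2:** *Let $z$ and $z'=z+\alpha(\chi_w-\chi_v)$ be bases, where $v\in\mathrm{dep}(z,w)$. For every $u\in V$:*

(a) $\mathrm{dep}(z',u)\subseteq\mathrm{dep}(z,u)\cup\mathrm{dep}(z,w)$.

(b) *If $v\notin\mathrm{dep}(z,u)$, then $w\notin\mathrm{dep}(z,u)$ and $\mathrm{dep}(z',u)=\mathrm{dep}(z,u)$.*

Proof: The union in (a) is tight for $z$ and contains $u$, $v$ and $w$, so it is tight for $z'$. In (b), $w\notin\mathrm{dep}(z,u)$ by (2.1). Thus $z$ and $z'$ agree on $\mathrm{dep}(z,u)$, and the same subsets of this set are tight for both. □

As in [8], a test of $v\in\mathrm{dep}(z,w)$, an evaluation of $\tilde c$, and an arithmetic operation (including rounding) each take unit time. The oracles can be applied only to bases, so one integer base is needed at the start. The greedy algorithm (see [7]) supplies it. That algorithm is called in every phase in [8], and only once here.

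**Lemma 2.3:** *Given an integer base, in $O(n^2)$ time we can find a nonnegative integer base or conclude that no base is nonnegative.*

Proof: Give each $w\in V$ one turn, in which every $v\in V$ is examined once. If $z(w)<0<z(v)$ and $v\in\mathrm{dep}(z,w)$, add $\alpha(\chi_w-\chi_v)$ to $z$, where $\alpha=\min\{-z(w),\,z(v),\,\tilde c(z,w,v)\}$. Components only move toward zero and never pass it. So we end with $z\ge0$ unless $z(w)<0$ at the end of the turn of some $w$.

In that case, just after $v$ is examined we have $z(v)\le0$ or $v\notin\mathrm{dep}(z,w)$. Either property lasts for the rest of the turn, the second by Lemma 2.2(a) with $u=w$. At the end of the turn, $X=\mathrm{dep}(z,w)$ therefore satisfies $f(X)=z(X)<0$, and no base is nonnegative. □

## 3. The 0-1 Submodular Flow Problem and Approximate Optimality

Let $G=(V,A)$ be a directed graph with $m\ge1$ arcs. As in [8, Section 6], $G$ is *simple*: it has no loops, and no two arcs have the same pair of ends. In particular $m<n^2$. Let $\gamma:A\to\mathbf Z$ satisfy $|\gamma(a)|\le\Gamma$, where $\Gamma\ge1$, and assume $f(V)=0$. For $\varphi\in\mathbf R^A$, let $\partial\varphi(v)$ be the flow out of $v$ minus the flow into $v$. The problem is

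$$(\mathrm P)\qquad\text{Minimize }\sum_{a\in A}\gamma(a)\varphi(a)\quad\text{subject to}\quad 0\le\varphi\le1,\quad\partial\varphi\in\mathrm B(f).$$

Since $f$ is integer-valued, all vertices of the feasible region are integral [3]. It therefore suffices to consider $\varphi\in\{0,1\}^A$.

We encode such a $\varphi$ as a *placement* $h:A\to V$, which puts $a$ at its tail if $\varphi(a)=1$ and at its head if $\varphi(a)=0$. Define $c(a,w)=\gamma(a)$ if $w$ is the tail of $a$, and $c(a,w)=0$ if $w$ is its head. Then $\varphi$ has cost $c(h)=\sum_a c(a,h(a))$.

Let $x_h(v)$ be the number of arcs placed at $v$. Then $x_h(v)=\partial\varphi(v)+d^-(v)$, where $d^-(v)$ is the in-degree of $v$. Hence $\varphi$ is feasible if and only if $x_h\in\mathrm B(g)$, where $g(X)=f(X)+d^-(X)$. In this case we call $h$ *feasible*.

Since $\mathrm B(g)$ is a translate of $\mathrm B(f)$, the oracles carry over. From now on, bases, tight sets and $\mathrm{dep}$ refer to $g$. Note that $g(V)=m$.

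**Definition 3.1:** A *state* $(h,z,p)$ consists of a placement $h$, an integer base $z$ and a price vector $p\in\mathbf R^V$. It is *$\varepsilon$-optimal* (for $c$) if $z$ is $p$-maximum and

$$c(a,h(a))+p(h(a))\le c(a,w)+p(w)+\varepsilon\tag{3.1}$$

for every arc $a$ and each end $w$ of $a$. Its *excess* is

$$E=\sum_{v\in V}\max\{x_h(v)-z(v),0\}=\sum_{v\in V}\max\{z(v)-x_h(v),0\}.$$

The two sums agree because $x_h(V)=z(V)=m$. The state is *balanced* if $E=0$, that is, if $x_h=z$.

Summing (3.1) over the arcs shows that, for every placement $h'$,

$$c(h)+p\cdot x_h\le c(h')+p\cdot x_{h'}+m\varepsilon.\tag{3.2}$$

**Lemma 3.2:** *If $(h,z,p)$ is balanced and $\varepsilon$-optimal with $\varepsilon<1/m$, then $h$ gives an optimal solution of* (P).

Proof: The placement $h$ is feasible, and $p\cdot x_{h'}\le p\cdot x_h$ for every feasible $h'$. So (3.2) gives $c(h)<c(h')+1$, and both costs are integers. □

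**Lemma 3.3:** *If $(h,z,p)$ is $\varepsilon$-optimal and $(h_0,y,p_0)$ is balanced and $2\varepsilon$-optimal, then*

$$(p-p_0)\cdot(x_h-z)\le3m\varepsilon.$$

Proof: Since $x_{h_0}=y$, (3.2) and the maximality of the two bases give

$$\begin{aligned}
c(h)+p\cdot x_h&\le c(h_0)+p\cdot y+m\varepsilon, &\qquad p\cdot y&\le p\cdot z,\\
c(h_0)+p_0\cdot y&\le c(h)+p_0\cdot x_h+2m\varepsilon, &\qquad p_0\cdot z&\le p_0\cdot y.
\end{aligned}$$

Add the four inequalities. □

## 4. An Auction Procedure

Fix $\varepsilon>0$ and an integer $L\ge2$. Each vertex $v$ will hold a multiset of *bids*, whose values lie in the grid

$$\Lambda_v=\{\varepsilon(k+v/n)\mid k\in\mathbf Z\}.$$

These grids partition $(\varepsilon/n)\mathbf Z$, so the value of a bid identifies the vertex that holds it. Let $b(v)$ be the lowest value of a bid held by $v$. At every moment the prices are *defined* by

$$p(w)=\min\{b(v)\mid v\in\mathrm{dep}(z,w)\},\tag{4.1}$$

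where $z$ is the current base. Their evaluation is described in Section 5.

**Procedure Auction**$(\varepsilon,L,z_0,p_0)$

**Input:** A vector $p_0\in\mathbf R^V$ and a nonnegative $p_0$-maximum integer base $z_0$.

**Output:** An $\varepsilon$-optimal state $(h,z,p)$.

**Step 0:** Put $z\leftarrow z_0$ and leave all arcs unplaced. For each $v$, let $r(v)$ be the least element of $\Lambda_v$ with $r(v)\ge p_0(v)$. Give $v$ exactly $z_0(v)$ *low dummy bids* of value $r(v)$, and an unlimited supply of *high dummy bids* of value $r(v)+L\varepsilon$.

**Step 1:** While some arc $a$ is unplaced, do the following.

- **(1-1)** Choose an end $w$ of $a$ that minimizes $c(a,w)+p(w)$, and a vertex $v\in\mathrm{dep}(z,w)$ with $b(v)=p(w)$, possibly $v=w$. Let $\beta$ be the least element of $\Lambda_w$ greater than $p(w)$.
- **(1-2)** Remove a lowest bid from $v$. If it was made by an arc, that arc becomes unplaced. Place $a$ at $w$ with a bid of value $\beta$, and put $z\leftarrow z+\chi_w-\chi_v$.

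(End)

We regard (1-2) as a single move. It keeps $z$ an integer base. By (2.1) and (4.1), $p(v)\ge p(w)$ whenever $v\in\mathrm{dep}(z,w)$. So $z$ is always $p$-maximum, by Lemma 2.1.

**Lemma 4.1:** *No price ever decreases, and at all times*

$$p_0(u)\le p(u)\le r(u)+L\varepsilon\qquad(u\in V).\tag{4.2}$$

*Once a bid has been removed from a vertex, the price of that vertex is at least the value of the bid.*

Proof: Consider a move and a vertex $u$, with $z$, $b$ and $p$ taken before the move.

If $v\notin\mathrm{dep}(z,u)$, then by Lemma 2.2(b) the move changes neither the set $\mathrm{dep}(z,u)$ nor the bids in it. So the price of $u$ stays the same.

If $v\in\mathrm{dep}(z,u)$, then $p(u)\le b(v)=p(w)<\beta$. Hence every bid in $\mathrm{dep}(z,u)\cup\mathrm{dep}(z,w)$, including the new one, is at least $p(u)$. By Lemma 2.2(a), the new price of $u$ is at least $p(u)$.

Initially $b(v)\ge p_0(v)\ge p_0(u)$ for all $v\in\mathrm{dep}(z_0,u)$, by Lemma 2.1. This gives the lower bound in (4.2). The high dummy bids at $u$ give the upper bound. Finally, the bid removed from $v$ in a move has value $p(w)$, and $p(w)\le p(v)$. □

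Termination is proved in Lemma 5.1. The output has the following properties.

**Lemma 4.2:** *The final state $(h,z,p)$ is $\varepsilon$-optimal, and for every $v\in V$,*

$$x_h(v)>z(v)\ \Longrightarrow\ p(v)-p_0(v)\ge L\varepsilon,\tag{4.3}$$

$$x_h(v)<z(v)\ \Longrightarrow\ p(v)-p_0(v)<\varepsilon.\tag{4.4}$$

Proof: Let $w=h(a)$, and let $\hat p$ be the price vector just before the last bid of $a$. That bid is still held by $w$, so $p(w)\le\hat p(w)+\varepsilon$. For either end $w'$ of $a$, the choice in (1-1) and Lemma 4.1 give

$$c(a,w)+p(w)\le c(a,w')+\hat p(w')+\varepsilon\le c(a,w')+p(w')+\varepsilon.$$

Since $z$ is $p$-maximum, the state is $\varepsilon$-optimal.

The component $z(v)$ goes up by one when $v$ receives a bid and down by one when it loses one. Hence

$$z(v)=x_h(v)+\#\{\text{low dummies left at }v\}-\#\{\text{high dummies removed from }v\}.$$

If $x_h(v)>z(v)$, a high dummy was removed from $v$, so $p(v)\ge r(v)+L\varepsilon$ by Lemma 4.1. If $x_h(v)<z(v)$, a low dummy is left at $v$, so $p(v)\le r(v)$. It remains to note that $p_0(v)\le r(v)<p_0(v)+\varepsilon$. □

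## 5. The Number of Bids and the Remaining Excess

**Lemma 5.1:** *Procedure Auction makes at most $2m(L+2)$ moves and runs in $O((m+n^2)L)$ time.*

Proof: An arc bids again only after its previous bid has been removed. By Lemma 4.1, its successive bids at one end $w$ therefore increase strictly. By (4.2), they lie among the $L+2$ points of $\Lambda_w$ from $r(w)$ to $r(w)+(L+1)\varepsilon$. This bounds the number of moves.

Since $p(w)$ never decreases, bids reach $w$ in nondecreasing order of value. Keep them in a queue, behind the low dummies, of which there are $z_0(V)=m$ in all. A lowest bid at $w$ is then either the front of the queue or a high dummy. So it can be read or removed in constant time.

To evaluate prices, keep for each $w$ a lower bound $\pi(w)\in(\varepsilon/n)\mathbf Z$ on $p(w)$, initially $r(w)-\varepsilon$. When $p(w)$ is needed, take the unique $v$ with $\pi(w)\in\Lambda_v$ and test whether

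$$b(v)=\pi(w)\quad\text{and}\quad v\in\mathrm{dep}(z,w).$$

If so, then $p(w)=\pi(w)$, and $v$ is the vertex required in (1-1). If not, then $p(w)\ne\pi(w)$, because no other vertex can hold a bid of this value. We then add $\varepsilon/n$ to $\pi(w)$ and test again.

By Lemma 4.1, $\pi(w)$ remains a lower bound from one evaluation to the next, and it is increased at most $n(L+1)$ times. Thus at most $n^2(L+1)$ tests fail. Two tests succeed in each move, and $n$ more succeed when the final prices are computed. □

**Lemma 5.2:** *Suppose that there is a balanced $2\varepsilon$-optimal state with price vector $p_0$. Then the output of Auction has excess $E\le3m/(L-1)$.*

Proof: By (4.3), (4.4) and Lemma 3.3,

$$L\varepsilon E-\varepsilon E\le(p-p_0)\cdot(x_h-z)\le3m\varepsilon.$$

□

## 6. A Cost Scaling Algorithm for 0-1 Submodular Flows

The remaining excess is removed one unit at a time.

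**Lemma 6.1:** *Let $(h,z,p)$ be a state with excess $E>0$ that is $0$-optimal for real costs $c'$. In $O(m+n^2)$ time we can find a state with excess $E-1$ that is $0$-optimal for $c'$, or conclude that* (P) *is infeasible.*

Proof: Form an auxiliary graph on $V$ with two kinds of arcs.

- Each $a\in A$, with $u=h(a)$ and other end $w$, gives a *transfer arc* $(u,w)$ of length $c'(a,w)+p(w)-c'(a,u)-p(u)$.
- Each pair $v\ne w$ with $v\in\mathrm{dep}(z,w)$ gives an *exchange arc* $(w,v)$ of length $p(v)-p(w)$.

By Lemma 2.1, $0$-optimality means exactly that all lengths are nonnegative. Let $S^+=\{v\mid x_h(v)>z(v)\}$ and $S^-=\{v\mid x_h(v)<z(v)\}$. Compute the distances $\lambda(v)$ from $S^+$ by Dijkstra's algorithm [2], in $O(m+n^2)$ time.

Suppose that the set $R$ of vertices reachable from $S^+$ misses $S^-$. No exchange arc leaves $R$, so $R$ is tight and $x_h(R)>z(R)=g(R)$. No transfer arc leaves $R$, so every arc placed in $R$ has both ends in $R$. Hence every placement puts more than $g(R)$ arcs in $R$, and (P) is infeasible.

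Otherwise let $\delta=\min_{v\in S^-}\lambda(v)$, and subtract $\min\{\lambda(v),\delta\}$ from each $p(v)$. By the triangle inequality all lengths stay nonnegative, and a shortest path from $S^+$ to $S^-$ now has length zero. By breadth-first search, choose a zero-length path $P$ from $S^+$ to $S^-$ with the fewest arcs.

For each transfer arc of $P$, move the corresponding arc of $G$ to its other end. For each exchange arc $(w,v)$ of $P$, add $\chi_w-\chi_v$ to $z$. Then $x_h-z$ drops by one at the first vertex of $P$, rises by one at the last, and is otherwise unchanged. So the excess becomes $E-1$. Since the arcs of $P$ have length zero, (3.1) still holds for $c'$ with $\varepsilon=0$, and $p\cdot z$ is unchanged. It remains to show that the new $z$ is a base.

List the exchange arcs of $P$ as $(w_1,v_1),\dots,(w_k,v_k)$ in nondecreasing order of $p(w_i)=p(v_i)$. Among ties, list first the arc that comes later on $P$. We claim that, for the old base $z$,

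$$v_i\notin\mathrm{dep}(z,w_j)\qquad(i<j).\tag{6.1}$$

Otherwise $p(v_i)\ge p(w_j)\ge p(w_i)=p(v_i)$, so these prices are equal. Then $(w_j,v_j)$ precedes $(w_i,v_i)$ on $P$, and $(w_j,v_i)$ is an exchange arc of length zero that shortens $P$. This contradicts the choice of $P$.

Now perform the exchanges in the listed order. By (6.1) and Lemma 2.2(b), the $i$th exchange leaves $\mathrm{dep}(\cdot,w_j)$ unchanged for all $j>i$. So $v_j$ still belongs to this set when its turn comes, and each exchange yields a base. □

**Algorithm 0-1 Flow**

**Input:** $G$, $\gamma$, $\Gamma$, the oracles for $(\mathcal D,f)$, and an integer base.

**Output:** An optimal solution of (P), or the report that (P) is infeasible.

**Step 0:** Find a nonnegative integer base $z$ of $g$ by Lemma 2.3. If there is none, report infeasibility and stop. Put $p\leftarrow0$, $\varepsilon\leftarrow\Gamma$ and $L\leftarrow\lceil\sqrt m\,\rceil+1$.

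**Step 1:** If $\varepsilon<1/m$, output the flow encoded by $h$ and stop. Otherwise put $\varepsilon\leftarrow\varepsilon/2$.

**Step 2:** Put $(h,z,p)\leftarrow\text{Auction}(\varepsilon,L,z,p)$. If $E>3\sqrt m$, report infeasibility and stop.

**Step 3:** Obtain $c'$ from $c$ by subtracting $\varepsilon$ from $c(a,h(a))$ for every $a\in A$. Keeping $c'$ fixed, apply Lemma 6.1 until the state is balanced, and go to Step 1. If an application finds (P) infeasible, report this and stop.

(End)

**Theorem 6.2:** *Let $G$ be a simple directed graph with $n$ vertices and $m\ge1$ arcs, let the costs be integers of absolute value at most $\Gamma\ge1$, and let $f$ be integer-valued with $f(V)=0$. Assume unit-time oracles for the dependence function and the exchange capacity, and one integer base supplied by the greedy algorithm. Then Algorithm 0-1 Flow finds an optimal 0-1 submodular flow, or correctly reports that there is none, in $O(\sqrt m\,n^2\log(n\Gamma))$ time.*

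Proof: A report in Step 0 is correct, because $x_h$ is a nonnegative base for every feasible $h$. We show that the following holds whenever Step 1 is entered.

$(*)$ *The vector $z$ is a nonnegative $p$-maximum integer base. If* (P) *is feasible, there is a balanced $\varepsilon$-optimal state with price vector $p$.*

Initially $(*)$ holds, since $(h_0,x_{h_0},0)$ is $\Gamma$-optimal for any feasible placement $h_0$.

Suppose that $(*)$ holds and $\varepsilon$ is halved. Then the input of Auction is valid. If (P) is feasible, Lemma 5.2 gives $E\le3m/(L-1)\le3\sqrt m$, so a report in Step 2 is correct. The output of Auction is $\varepsilon$-optimal for $c$ by Lemma 4.2, and hence $0$-optimal for $c'$. Step 3 therefore either reports infeasibility correctly or ends with a balanced state that is $0$-optimal for $c'$. Since $c-\varepsilon\le c'\le c$, this state is $\varepsilon$-optimal for $c$. Also $z=x_h\ge0$, so $(*)$ is restored.

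Since $\Gamma\ge1/m$, at least one phase is run before a flow is output. That flow is optimal by Lemma 3.2.

Step 0 takes $O(m+n^2)$ time, and there are at most $\lfloor\log_2(m\Gamma)\rfloor+1$ phases. In each phase, the auction takes $O(\sqrt m\,(m+n^2))$ time by Lemma 5.1. The at most $3\sqrt m$ applications of Lemma 6.1 take time of the same order. Since $m<n^2$, the total is $O(\sqrt m\,n^2\log(n\Gamma))$. □

The absence of parallel arcs was used only for the inequality $m<n^2$. If parallel arcs are allowed, the same proof gives the bound $O(\sqrt m\,(m+n^2)\log(2m\Gamma))$. The exchange capacity oracle is needed only in Step 0.
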